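# Menu Size and the Limits to Estimation in Insurance Models with Multidimensional Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aryal, Perrigne and Vuong (2016) show that two coverages, enough exogenous variation in their terms, and the number of accidents identify the joint distribution of risk and risk aversion. This paper determines how accurately that distribution can be learned in their CARA–Poisson model. The density is $\beta$-Hölder on a known rectangle, the damage distribution is known, and the analyst may design the premium–deductible menu of each of $n$ insurees using all earlier data. With two coverages, the minimax $L^1$ error is of order $(\log n)^{-\beta}$, or $(\log\log n/\log n)^{\beta}$ if the two deductibles are fixed. With three coverages it is of order $n^{-\beta/(2\beta+6)}$. With $C\ge4$ coverages it is of order $(nC)^{-\beta/(2\beta+5)}+n^{-\beta/(2\beta+4)}$, uniformly in $C$ up to a continuum. Except with two fixed deductibles, choices alone attain these rates. A logarithmic lower bound also holds for any fixed list of deductibles priced proportionally. With two fixed deductibles, even the covariance of risk and risk aversion has no polynomial minimax rate.

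## 1 Introduction

The demand for insurance depends on risk and on risk aversion, and the design of contracts depends on how the two are distributed together. Cohen and Einav (2007) estimate this distribution under log-normality and find a positive correlation. Aryal, Perrigne and Vuong (2016), hereafter APV, show that no parametric form is needed for it. Under an exclusion restriction and a full support assumption, two coverages identify the distribution when all accidents are observed. Aryal, Perrigne, Vuong and Xu (2024) add an estimator and a Monte Carlo study, and show that further coverages relax the support assumption.

This paper asks how far estimation in this model can be improved, either by a better estimator or by better variation in the contracts. We let the analyst choose every insuree's menu after seeing all earlier choices and accidents. For a density of smoothness $\beta$ and a known damage distribution, Propositions 1–4 give the exact order of the smallest worst-case $L^1$ error.

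| Menus allowed | Minimax error |
|---|---|
| Two coverages, fixed deductibles | $(\log\log n/\log n)^{\beta}$ |
| Two coverages, any deductibles | $(\log n)^{-\beta}$ |
| Three coverages, or a fixed finite list of three or more deductibles | $n^{-\beta/(2\beta+6)}$ |
| At most $C$ coverages, any deductibles, $4\le C\le\infty$ | $(nC)^{-\beta/(2\beta+5)}+n^{-\beta/(2\beta+4)}$ |

Thus no two-coverage experiment improves on premium variation at fixed deductibles by more than a factor of order $(\log\log n)^\beta$. A third coverage reduces the required sample size from exponential to polynomial, and a fourth improves the exponent again. No menu of deductibles reaches the classical rate $n^{-\beta/(2\beta+2)}$ for directly observed types. The number of accidents, which is central to APV's argument, is needed only in the first row.

The explanation is geometric. Every frontier between two coverages slopes downward in the plane of risk and risk aversion. A ripple in the density with upward-sloping crests therefore almost cancels on each side of any frontier. Accident counts do not restore it, because Poisson probabilities are analytic in risk. The cancellation fails at a corner, where some type is indifferent among three coverages. A fourth coverage can place corners at the end of a thin region, whose share is measured with little noise.

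Several of the ideas have antecedents.

- Hengartner (1997) obtains the rate in the first row for a univariate Poisson mixing density. That row adapts his result and serves as our benchmark.
- Invisible directions are familiar in limited-angle tomography (Quinto, 1993), as is the exponential instability they cause (Koch, Rüland and Salo, 2021). Hohmann and Holzmann (2016) and Gaillac and Gautier (2022) derive logarithmic rates for that problem and for linear random coefficients with bounded regressors. Recovering moments from projections goes back at least to Beran and Hall (1992).
- Differencing at a corner is a known identification device in discrete choice (Lee and Salanié, 2018) and in tomography (Ambartsoumian and Latifi Jebelli, 2019).
- Dai, Lin and Slivkins (2026) use menus to ask low-variance questions about intervals of a scalar valuation. In their pricing problem, small menus match infinite ones up to logarithms. Here no fixed menu size does.

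The main contribution is the set of lower bounds behind the last three rows, together with the design that attains the last one. These bounds hold for curved frontiers, for arbitrarily thin choice regions and for adaptive menus, with choices and accidents observed jointly. We know of no earlier minimax rate for the joint distribution in this model. Like APV's results for finitely many contracts, ours make no use of the insurer's optimality conditions.

Section 2 sets out the model. Section 3 treats two coverages and Section 4 larger menus. Section 5 discusses proportional tariffs, counterfactual demand and the covariance. Section 6 concludes. Lemmas 3–7 are proved in the Appendix.

## 2 A Model of Insurance Data

**Model Assumptions**

An insuree has risk $\theta$ and risk aversion $a$. We write the type as $x=(a,y)$ with $y=\log\theta$. It lies in $\Omega=[\underline a,\bar a]\times[\log\underline\theta,\log\bar\theta]$, where $0<\underline a<\bar a$ and $0<\underline\theta<\bar\theta$.

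**Assumption A1:**
*(i) The utility of wealth $w$ is $-e^{-aw}$.*
*(ii) Given $x$, the number $J$ of accidents has probabilities $\pi_j(y)=e^{-\theta}\theta^j/j!$.*
*(iii) Damages are independent of $(x,J)$ and i.i.d. with c.d.f. $H$ on $[0,\bar d]$, where $\bar d>0$ and $H(\xi)<1$ for $\xi<\bar d$.*
*(iv) The analyst knows $H$ and $\Omega$.*

A coverage $(t,d)$ consists of a premium and a deductible per accident. By equation (6) of APV and an integration by parts, its certainty equivalence is wealth minus the cost

$$\Gamma(t,d;x)=t+\theta\int_0^d e^{a\xi}\,(1-H(\xi))\,d\xi .$$

A *menu* is a nonempty compact subset of $\mathbb R_+\times[0,\bar d]$, from which the insuree picks the coverage of lowest cost. If no insurance is an option, it counts as the coverage $(0,\bar d)$.

The choice is unique for almost every type. Indeed, for fixed $a$ the lowest cost is concave in $\theta$. Wherever it is differentiable, all optimal coverages have the same slope in $\theta$, and so the same $d$ and $t$.

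**Assumption A2:** *Insurees $1,\dots,n$ have i.i.d. types with density $f$, and their accidents are independent across insurees. Each insuree's menu is a measurable function of earlier observations and of an independent randomization. The analyst observes the menu, the choice, $J$ and all damages.*

We call the rule that selects the menus a *design*. It may not depend on $f$ except through the data. A2 includes APV's two-coverage setting when the instrument is independent of types and damages, whatever its support. Our lower bounds remain valid if $H$ is unknown or if accidents below the deductible go unreported, since the analyst then has less information. Damages carry no information about $f$ given $J$, so we ignore them.

**Definition 1:** *Fix $\beta>0$ and $B>1/|\Omega|$. Let $\mathcal F$ be the set of densities $f\ge 1/(2|\Omega|)$ on $\Omega$ whose derivatives up to order $q=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $B$. Given a set of allowed menus, the minimax error is*

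$$R_n=\inf_{\text{designs}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathrm E\int_\Omega|\hat f-f| .$$

This loss is the same in the coordinates $(a,\theta)$. Throughout, $n$ is large and $N$ is a positive integer. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\Omega,H,\beta,B$ and on objects declared fixed, but not on $n$, $N$, the menu or its size. The same holds for the positive constants $K$ and $\kappa$, which may change from line to line. All squares have sides parallel to the axes.

**Frontiers and Cells**

For $0\le d<d'\le\bar d$ and $a\in\mathbb R$, let

$$\ell_{dd'}(a)=\log\int_d^{d'}e^{a\xi}(1-H(\xi))\,d\xi .$$

The first three derivatives of $\ell=\ell_{dd'}$ are the mean, variance and third central moment of a density on $(d,d')$. Hence

$$d<\ell'<d',\qquad 0<\ell''\le\bar d\,\min\{\ell'-d,\ d'-\ell'\},\qquad|\ell'''|\le\bar d^{\,3}.\tag{1}$$

Also, $\ell$ is a real-analytic increasing bijection of $\mathbb R$. A *frontier* is a function $F=p-\ell_{dd'}$ with $p\in\mathbb R$.

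After dominated coverages are removed, a finite menu has $d_1<\dots<d_C$ and $t_1>\dots>t_C$. Write $\ell_{bc}$ for $\ell_{d_bd_c}$. For $b<c$, a type strictly prefers $b$ to $c$ if and only if

$$y>F_{bc}(a)\equiv\log(t_b-t_c)-\ell_{bc}(a).$$

So coverage $c$ is chosen on the *cell*

$$E_c=\{(a,y)\in\mathbb R^2:L(a)<y<U(a)\},\qquad U=\min_{b<c}F_{bc},\quad L=\max_{b>c}F_{cb},$$

where $U=+\infty$ if $c=1$ and $L=-\infty$ if $c=C$. By (1), $U$ is concave and $L+\bar d^{\,2}a^2/2$ is convex. Moreover, $U+d_ca$ increases and $L+d_ca$ decreases. These facts give the first lemma.

**Lemma 1:** *(i) When finite, $U$ and $L$ are Lipschitz, and their slopes lie in $[-\bar d,0]$ and have total variation $O(1)$ on $[\underline a,\bar a]$.*
*(ii) The width $W=U-L$ is nondecreasing. If $x\in E_c$, then $x+s(1,-d_c)\in E_c$ for all $s\ge0$.*

**Indistinguishable Densities**

Let $f_0=1/|\Omega|$. Call $\varphi$ an *$N$-perturbation* if $\int_\Omega\varphi=0$ and its derivatives of each order $s=0,\dots,\lceil\beta\rceil$ are $O(N^s)$. Its Hölder norm is then $O(N^\beta)$. So for a small constant $\delta\le1$,

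$$f_\pm=f_0\pm\delta N^{-\beta}\varphi\in\mathcal F .$$

Under a finite menu $M$, the total variation distance between the two laws of one observation is at most

$$\Delta(\varphi,M)=\sum_c\sum_{j\ge0}\Big|\int_{E_c\cap\Omega}\varphi\,\pi_j\Big| .$$

Couple the two samples one insuree at a time, using the same randomization. The menus agree as long as the histories do. This yields Le Cam's two-point bound in the following form.

**Lemma 2:** *Suppose that $\Delta(\varphi,M)\le1/(2n)$ for every allowed menu. Under any design, the laws of the sample under $f_+$ and $f_-$ are within $1/2$ in total variation. Hence any estimator of a parameter in a normed space has, under $f_+$ or $f_-$, an expected error of at least one quarter of the distance between the two values of the parameter.*

## 3 Estimation with Two Coverages

Both upper bounds in this section proceed through moments.

**Lemma 3:** *Fix a smooth diffeomorphism $\Phi=(\Phi_1,\Phi_2)$ from $\mathbb R^2$ onto an open subset of $\mathbb R^2$. Suppose that under some design every moment $\int\Phi_1^i\Phi_2^jf$ with $i+j\le N$ can be estimated with mean absolute error at most $\varepsilon$ on $\mathcal F$. Then $R_n\lesssim N^{-\beta}+K^N\sqrt\varepsilon$.*

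### 3.1 Case 1: Fixed Deductibles

Fix $d_1<d_2$ and let the premiums be arbitrary. Put $\ell=\ell_{12}$. The choice depends on the type only through $u=y+\ell(a)$. The map $x\mapsto(u,\theta)$ is a diffeomorphism onto $\mathbb R\times(0,\infty)$ with Jacobian $\theta\ell'(a)$.

For the lower bound, take a compact rectangle $I\times\Theta$ in the interior of the image of $\Omega$. Let $\eta$ be a smooth density supported in $I$, and let $z=z(\theta)$ map $\Theta$ affinely onto $[-1,1]$. With $m=\lceil\beta\rceil+1$ and $T_k$ the Chebyshev polynomials, define

$$\psi_N(\theta)=(1-z^2)^{m-1/2}\,T_{N+2m}(z)\,\mathbf 1_\Theta(\theta),\qquad\varphi(x)=\eta(u)\,\psi_N(\theta)\,\theta\,\ell'(a).\tag{2}$$

By Chebyshev orthogonality, $\int\psi_N\theta^k\,d\theta=0$ for $k<N$. If $z=\cos\alpha$, then $\psi_N=\sin^{2m-1}\!\alpha\,\cos((N+2m)\alpha)$. Each derivative in $z$ costs a factor $O(N)$ and at most two powers of $\sin\alpha$. Thus $\varphi$ is an $N$-perturbation, and $\int|\varphi|=\int|\psi_N|\asymp1$.

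Since cells are defined by $u$ alone, expanding $e^{-\theta}$ gives

$$\Delta(\varphi,M)\le\sum_j\Big|\int\psi_N\,\frac{e^{-\theta}\theta^j}{j!}\,d\theta\Big|\lesssim\sum_{j+k\ge N}\frac{\bar\theta^{\,j+k}}{j!\,k!}\lesssim\frac{(2\bar\theta)^N}{N!}.\tag{3}$$

For $N=\lceil2\log n/\log\log n\rceil$ this is $o(1/n)$, and Lemma 2 gives $R_n\gtrsim N^{-\beta}$.

For the upper bound, let $[-\lambda,\lambda]$ contain the range of $u$ on $\Omega$. Draw $p$ uniformly from this interval and set $t_1-t_2=e^p$. The choice reveals whether $u>p$. Put $Z_0=1$ and, for $1\le i\le N$,

$$Z_i=(-\lambda)^i+2\lambda\,i\,p^{i-1}\mathbf 1\{u>p\}.\tag{4}$$

Then $\mathrm E[Z_i|x]=u^i$ and $|Z_i|\le K^N$. Given $x$, the falling factorial $(J)_j$ is independent of $Z_i$ and has mean $\theta^j$. Its second moment is $\sum_k\binom jk^2k!\,\theta^{2j-k}\le\theta^j(\theta+j)^j$.

Sample means of $Z_i\,(J)_j$ therefore satisfy Lemma 3 with $\Phi=(u,\theta)$ and $\varepsilon=(KN)^{N/2}n^{-1/2}$. For $N=\lfloor\log n/(2\log\log n)\rfloor$, we get $K^N\sqrt\varepsilon=n^{-1/8+o(1)}$. The two bounds match.

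**Proposition 1:** *Suppose that two deductibles are fixed and premiums are arbitrary. Under A1 and A2, $R_n\asymp(\log\log n/\log n)^\beta$.*

Accident counts are indispensable here, because (2) leaves the distribution of $u$ unchanged.

### 3.2 Case 2: Variable Deductibles

When the deductibles also vary, a single perturbation must be hidden from every frontier. The next lemma provides one. It is a wave $\sin N(a-y)$ with an analytic cutoff.

**Lemma 4:** *Fix a closed square $\Omega'\subset\Omega$. There is $\kappa>0$ such that, for every large $N$, some $N$-perturbation $\varphi$ satisfies the following.*
*(i) $\int_\Omega|\varphi|\gtrsim1$, and $\varphi\gtrsim1$ on a disc in $\Omega$ of radius $\gtrsim1/N$.*
*(ii) $|\varphi|\lesssim e^{-\kappa N}$ on $\Omega\setminus\Omega'$.*
*(iii) For every frontier $F$, $\ \sum_j\big|\int_{\Omega'\cap\{y>F(a)\}}\varphi\,\pi_j\big|\lesssim e^{-\kappa N}$.*

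Taking $F$ low enough shows that (iii) also covers $\Omega'$ itself. So $\Delta(\varphi,M)\lesssim e^{-\kappa N}$ for every menu of at most two coverages. Lemma 2 with $N=\lceil2\kappa^{-1}\log n\rceil$ gives $R_n\gtrsim(\log n)^{-\beta}$.

For the upper bound, take $d\le\bar d/2$ and offer the deductibles $d$ and $d'=d+n^{-1/2}$. By (1), the index $u=y+\ell_{dd'}(a)-\ell_{dd'}(0)$ is within $\bar an^{-1/2}$ of $y+da$. A premium difference of $\exp(p+\ell_{dd'}(0))$ reveals whether $u>p$.

Split the sample equally among the nodes $d=l\bar d/(2N)$, $l=0,\dots,N$. At each node and for each $k\le N$, the mean of (4) estimates

$$\mathrm E(y+da)^k=\sum_i\binom ki d^{\,i}\,\mathrm E[a^iy^{k-i}]$$

with mean absolute error at most $K^Nn^{-1/2}$. Interpolation in $d$ recovers the coefficients on the right. The $l$th Lagrange polynomial has coefficients bounded by

$$\frac{(1+\bar d)^N}{(\bar d/2N)^N\,l!\,(N-l)!}\le K^N .$$

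So Lemma 3 applies with $\Phi$ the identity and $\varepsilon=K^Nn^{-1/2}$. It remains to take $N$ to be a small multiple of $\log n$.

**Proposition 2:** *Suppose that all menus of at most two coverages are allowed. Under A1 and A2, $R_n\asymp(\log n)^{-\beta}$. A nonadaptive design attains this rate from choices alone.*

## 4 Estimation with Three or More Coverages

A cell of small probability is observed with little noise. Lower bounds must therefore compare the signal in a cell with its area, however thin the cell is and however many corners it has.

In Lemmas 5 and 6 and their proofs, we move the origin to the center of $\Omega$. Fix $r\in(0,1]$ such that $\Omega$ contains $[-2r,2r]\times[-(2+3\bar d)r,(2+3\bar d)r]$, and let $Q=[-r,r]^2$.

**Lemma 5:** *Let $E$ be a cell of a finite menu, and let $m_E$ be the area of $E\cap\Omega$. Let $g\in C^2(\mathbb R^2)$ be supported in $Q$. For any real $k\ge1$ and $k_1,k_2\in[k,3k]$,*

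$$\Big|\int_Eg(x)\,e^{\mathrm i(k_1a-k_2y)}dx\Big|\lesssim\|g\|_{C^2}\,\min\Big\{\frac{m_E}{k},\frac1{k^2}\Big\}.$$

*If the menu has at most three coverages, or if its deductibles belong to a fixed finite set, the minimum can be replaced by $m_E/k^2$.*

The information in one observation is controlled by the sum over cells of the squared integral divided by $m_E$. By Lemma 5, this sum is $O(k^{-2})$ for any finite menu, $O(Ck^{-3})$ with $C$ coverages, and $O(k^{-4})$ with three. Assouad's method turns these three estimates into lower bounds.

**Lemma 6:** *We have $R_n\gtrsim N^{-\beta}$ in each of the following situations.*
*(i) Menus have at most three coverages, or deductibles in a fixed finite set, and $N^{2\beta+6}\ge n$.*
*(ii) Menus have at most $C$ coverages, and $N^{2\beta+5}\ge nC$.*
*(iii) Menus are arbitrary, and $N^{2\beta+4}\ge n$.*

The matching designs estimate the probabilities of small sets of types.

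**Lemma 7:** *Suppose that $\Omega$ is covered, up to a null set, by finitely many Borel subsets, called tiles, of diameter $O(1/N)$, and that each square of side $1/N$ meets $O(1)$ tiles. Suppose that under some design the probability of each tile can be estimated with mean absolute error at most $\varepsilon$ on $\mathcal F$. Then $R_n\lesssim N^{-\beta}+N^2\varepsilon$ for large $N$.*

### 4.1 Case 3: Three Coverages

Fix $d_1<d_2<d_3$, and let $u=y+\ell_{12}(a)$ and $v=y+\ell_{23}(a)$. By (1), $v-u$ is a function of $a$ with positive derivative. So $x\mapsto(u,v)$ is bi-Lipschitz on $\Omega$. If $t_1-t_2=e^p$ and $t_2-t_3=e^{p'}$, the share of the middle coverage is

$$\Pr[u<p,\ v>p'].\tag{5}$$

Let $(p,p')$ run over a grid of mesh $1/N$ that covers the image of $\Omega$, and split the sample equally among these $O(N^2)$ menus. Take as tiles the preimages in $\Omega$ of the grid squares. The probability of a tile is a signed sum of four shares (5), so $\varepsilon\lesssim N/\sqrt n$. Lemma 7 gives $R_n\lesssim N^{-\beta}+N^3/\sqrt n$. With $N=\lceil n^{1/(2\beta+6)}\rceil$, this matches Lemma 6(i).

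**Proposition 3:** *Suppose that the allowed menus are those with at most three coverages, or those whose deductibles belong to a fixed finite set of three or more values. Under A1 and A2, $R_n\asymp n^{-\beta/(2\beta+6)}$. A nonadaptive design attains this rate from choices alone.*

The third coverage may be $(0,\bar d)$. An insurer with two contracts can thus reach this rate by varying both premiums independently and recording who chooses to go uninsured.

### 4.2 Case 4: From Four Coverages to a Continuum

We use a ladder of nearby deductibles to locate the insuree in a thin strip. A comparison with full insurance then cuts the strip across.

Let $d_c=\bar d\,(\frac12+\frac c{4N})$ for $c=0,\dots,N+1$, and write $\ell_c=\ell_{d_cd_{c+1}}$. Fix $\lambda>\max_\Omega|y|+\bar a\bar d$. Set $t_{N+1}=0$ and

$$t_c-t_{c+1}=\exp\{\lambda(1-2c/N)+\ell_c(0)\},\qquad c=0,\dots,N.$$

These differences are $O(1/N)$, so the costs $\Gamma_c=\Gamma(t_c,d_c;\cdot)$ are uniformly bounded on $\Omega$. The frontier between $c$ and $c+1$ is

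$$F_c(a)=\lambda(1-2c/N)-[\ell_c(a)-\ell_c(0)].$$

By the choice of $\lambda$, $F_0$ passes above $\Omega$ and $F_N$ below it. By (1), $0<\ell_c'-\ell_{c-1}'<\bar d/(2N)$, so $F_{c-1}-F_c\asymp1/N$ on $[\underline a,\bar a]$. Thus the strips

$$S_c=\{x\in\Omega:F_c(a)<y<F_{c-1}(a)\},\qquad c=1,\dots,N,$$

partition $\Omega$ up to a null set. For a type in $S_c$, the cost falls along the ladder until $c$ and rises afterwards.

Let $k=\min\{C-3,N\}$, and split $\{1,\dots,N\}$ into $\lceil N/k\rceil$ blocks of at most $k$ consecutive indices. A menu consists of one block, its two neighbors on the ladder, and full insurance $(t,0)$. It has at most $C$ coverages. Up to a null set, a coverage $c$ in the block is chosen exactly on

$$\{x\in S_c:\Gamma_c(x)<t\}.\tag{6}$$

Let $t$ run over the multiples of $1/N$ in $[0,1+\max_{c,x}\Gamma_c(x)]$. Split the sample equally among the resulting $O(N^2/k)$ menus. Each event (6) has probability $O(1/N)$, so its sample frequency has variance $O(N/(nk))$. The tiles

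$$\{x\in S_c:\ l/N\le\Gamma_c(x)<(l+1)/N\}$$

are differences of two such events. Hence $\varepsilon\lesssim\sqrt{N/(nk)}$.

We check the geometry required by Lemma 7. On a tile, both $y-F_c(a)$ and $\log(\Gamma_c-t_c)=y+\ell_{0,d_c}(a)$ vary by $O(1/N)$. Their difference depends only on $a$, and its derivative exceeds $d_c-\ell'_{0,d_c}(a)$. The function $d-\ell'_{0,d}(a)$ is continuous and positive on $[\bar d/2,\bar d]\times[\underline a,\bar a]$, so it is bounded away from zero. Therefore $a$, and then $y$, vary by $O(1/N)$ on a tile. A square of side $1/N$ meets $O(1)$ strips. It meets $O(1)$ tiles in each, because the $\Gamma_c$ are uniformly Lipschitz.

Since $k\ge\min\{C/4,N\}$, Lemma 7 gives

$$R_n\lesssim N^{-\beta}+\sqrt{N^5/(nC)}+\sqrt{N^4/n}.$$

With $N=\lceil\min\{(nC)^{1/(2\beta+5)},n^{1/(2\beta+4)}\}\rceil$, this matches Lemma 6(ii) and (iii).

**Proposition 4:** *Suppose that all menus of at most $C$ coverages are allowed, where $4\le C\le\infty$ and $C=\infty$ allows every compact menu. Under A1 and A2, uniformly in $C$,*

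$$R_n\asymp(nC)^{-\beta/(2\beta+5)}+n^{-\beta/(2\beta+4)}.$$

*A nonadaptive design attains this rate from choices alone.*

Coverages and insurees are thus substitutes until $C$ is of order $n^{1/(2\beta+4)}$. Beyond that point, larger menus do not improve the rate. By Proposition 3, the gain over three coverages is lost if deductibles are confined to a fixed finite list.

## 5 Discussion

### 5.1 Proportional Tariffs and Counterfactual Demand

A long menu need not help if its corners avoid part of the type space. Fix a closed square $\Omega'\subset\Omega$. Consider a menu of $C\le n$ coverages under which no type in $\Omega'$ has three optimal coverages.

For $c<C$, the types who choose among the first $c$ coverages are those above the graph of $G=\min_{b\le c}\max_{b'>c}F_{bb'}$. This function is continuous and strictly decreasing, so its graph meets $\Omega'$ in a connected arc, if at all. At each point of the arc, exactly one $b\le c$ and one $b'>c$ are optimal. The subsets of the arc that belong to different pairs are closed and disjoint, so one pair serves on the whole arc. By monotonicity,

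$$\Omega'\cap\{y>G(a)\}=\Omega'\cap\{y>F_{bb'}(a)\}.$$

If the arc is empty, the left side is empty or equals $\Omega'$. So within $\Omega'$, and up to a null set, each cell is the difference of two nested sets covered by Lemma 4(iii). It follows that $\Delta(\varphi,M)\lesssim ne^{-\kappa N}$, and Lemma 2 applies with $N=\lceil3\kappa^{-1}\log n\rceil$.

The same densities $f_\pm$ also differ in coarser features. The disc in Lemma 4(i) contains a square whose probability differs by $\gtrsim N^{-\beta-2}$ between them. By inclusion and exclusion, the two c.d.f.s differ by this order at one of its corners. The same argument in the coordinates $(u,v)$ of Section 4.1 applies to the share (5).

**Proposition 5:** *Fix a closed square $\Omega'\subset\Omega$. Suppose that each allowed menu has at most $n$ coverages and leaves no type in $\Omega'$ with three optimal coverages. Under A1 and A2:*
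*(i) $R_n\gtrsim(\log n)^{-\beta}$.*
*(ii) The minimax expected sup-norm error over $\mathcal F$ is $\gtrsim(\log n)^{-\beta-2}$ for the joint c.d.f. of $(\theta,a)$. The same holds for the share of the middle one of three fixed deductibles, viewed as a function of the premiums.*

Proposition 5 covers all two-coverage designs. It also covers tariffs with a fixed finite list of deductibles and premiums $t_c=\tau+zg_c$. Here the factors $g_1>\dots>g_C$ are fixed, while the fee $\tau$ and the base price $z>0$ vary freely. Barseghyan and Molinari (2023) document this pricing rule in automobile insurance. Under it, indifference among $b<c<c'$ requires

$$\ell_{cc'}(a)-\ell_{bc}(a)=\log\frac{g_c-g_{c'}}{g_b-g_c}.$$

The left side is strictly increasing in $a$. So all three-way ties lie on finitely many vertical lines, which some square avoids. No amount of variation in the base price then gives a polynomial rate.

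### 5.2 The Covariance of Risk and Risk Aversion

In Case 1, slow convergence affects even the covariance. Take $f_\pm$ built from (2) with $N\ge2$. They give $\theta$ the same mean $\mu$ as $f_0$ does, and $\theta$ and $a$ are independent under $f_0$. Their covariances are therefore $\pm\delta N^{-\beta}\gamma_N$, where

$$\gamma_N=\int\psi_N(\theta)(\theta-\mu)A(\theta)\,d\theta,\qquad A(\theta)=\int\eta(u)\,\ell^{-1}(u-\log\theta)\,du .$$

Up to a constant factor, $\gamma_N$ is the Chebyshev coefficient of order $N+2m$ of the function $G=(1-z^2)^m(\theta-\mu)A$ on $\Theta$.

The function $A$ is real-analytic on $(0,\infty)$ and tends to infinity as $\theta\downarrow0$. Since $|z(0)|>1$ and $\mu>0$, the function $G$ is also real-analytic on $(0,\infty)$ and unbounded near zero. It therefore cannot agree with an entire function on $\Theta$.

If $|\gamma_N|^{1/N}$ tended to zero, the Chebyshev series of $G$ would define such an entire function, because $|T_k(z)|\le(1+2|z|)^k$ on $\mathbb C$. Hence $|\gamma_N|\ge K^{-N}$ for some $K$ and infinitely many $N$. For these $N$, take $n=\lfloor\sqrt{N!}\rfloor$. Then (3) is $o(1/n)$ and $N\sim2\log n/\log\log n$. Lemma 2 gives the last result.

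**Proposition 6:** *Suppose that two deductibles are fixed, and that A1 and A2 hold. There is $K$ such that, for infinitely many $n$, $\mathcal F$ contains two densities with the following properties. Their covariances of $\theta$ and $a$ have opposite signs and absolute value at least $n^{-K/\log\log n}$. Under any design, the two error probabilities of any test between them sum to at least $1/2$. In particular, the covariance cannot be estimated at any polynomial rate uniformly on $\mathcal F$.*

## 6 Conclusion

In the CARA–Poisson model, two coverages can identify the distribution of risk and risk aversion, but no two-coverage experiment estimates it faster than logarithmically over a Hölder class. With a known damage distribution, a third and separately priced option gives a polynomial rate. Larger menus of finely spaced deductibles improve that rate up to $n^{-\beta/(2\beta+4)}$ and no further.

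Three questions remain. Our upper bounds treat $H$ as known, and we have not studied the cost of estimating it. Our designs ignore the profit lost while experimenting. Finally, a menu known to be optimal for the true distribution carries information that A2 excludes, and it is open how much this could improve the rates.

## Appendix

**Proof of Lemma 3:** We use three classical facts.

- A function of bounded $\beta$-Hölder norm on a rectangle extends to $\mathbb R^2$ with comparable norm and with support in a fixed compact set (Stein, 1970, Chapter VI).
- On a fixed square, a function of bounded $\beta$-Hölder norm is uniformly within $O(N^{-\beta})$ of a polynomial of total degree at most $N$ (Jackson's theorem, see Timan, 1963).
- A polynomial of degree at most $N$ that is bounded by one on $[-1,1]^2$ has coefficients bounded by $K^N$ (expand it in Chebyshev polynomials).

From a countable dense subset of $\mathcal F$, choose $\hat f$ to minimize, within $\varepsilon$, the sum of absolute differences between its moments and the estimated ones. Let $g=\hat f-f$ and $D=\sum_{i+j\le N}|\int\Phi_1^i\Phi_2^jg|$. The triangle inequality gives $\mathrm ED\lesssim N^2\varepsilon$.

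Extend $g$, and approximate $g\circ\Phi^{-1}$ by a polynomial $P$ on a square that contains $\Phi(\Omega)$ and $[-1,1]^2$. With all integrals over $\Omega$,

$$\|g\|_2^2=\int g\,(g-P\circ\Phi)+\int g\,(P\circ\Phi)\lesssim N^{-\beta}\|g\|_2+K^ND .$$

So $\|g\|_1\lesssim\|g\|_2\lesssim N^{-\beta}+\sqrt{K^ND}$. Taking expectations completes the proof. $\Box$

**Proof of Lemma 4:** Translate the coordinates so that $\Omega'=[-2\rho,2\rho]^2$. Define the entire function

$$g(s)=\sqrt{N/2\pi}\int_{-\rho}^{\rho}e^{-N(s-\sigma)^2/2}\,d\sigma .$$

On the real line, $0\le g\le1$ and $|g^{(k)}|\lesssim N^{k/2}$. For large $N$, $g\ge1/3$ on $[-\rho,\rho]$. For real $s$ and $\tau$,

$$|g(s+\mathrm i\tau)|\le e^{N\tau^2/2}g(s),\qquad g(s)\le e^{-N\rho^2/8}\ \text{ if }|s|\ge3\rho/2.\tag{A.1}$$

Let $\varphi$ be $g(a)g(y)\sin N(a-y)$ minus its average over $\Omega$. The integral of this product over $\Omega'$ vanishes by symmetry, so the average is $O(e^{-N\rho^2/8})$. Then $\varphi$ is an $N$-perturbation that satisfies (ii). It satisfies (i) with a disc centered at $(\pi/2N,0)$. In proving (iii) we may ignore the average and replace the sine by $e^{\mathrm iN(a-y)}$.

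Slice the region in (iii) along the curves $y=F(a)+s$, $s>0$. Each curve is itself a frontier, and it meets $\Omega'$ only for $s$ in a set of length at most $4\rho(1+\bar d)$. It therefore suffices to show that $\sum_j|\int_IG_j|\lesssim e^{-\kappa N}$ for every frontier $F$, where

$$G_j(z)=g(z)\,g(F(z))\,e^{\mathrm iN(z-F(z))}\,\pi_j(F(z)),\qquad I=\{a:(a,F(a))\in\Omega'\}.$$

Since $F$ is monotone, $I$ is a compact interval if it is nonempty. At each endpoint, $|a|=2\rho$ or $|F(a)|=2\rho$.

The function $F$ extends holomorphically to $|\mathrm{Im}\,z|<1/\bar d$, because the integral defining $e^\ell$ has positive real part there. We have $F(a+\mathrm i\tau)=F(a)-\log\mathrm Ee^{\mathrm i\tau\xi}$, where $\xi\in[0,\bar d]$ is a random variable with mean $\ell'(a)\ge0$. The inequality $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$ gives

$$|F(a+\mathrm i\tau)-F(a)+\mathrm i\tau\ell'(a)|\le2\bar d^{\,2}\tau^2\qquad\text{for }0\le\tau\le1/(2\bar d).$$

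Fix $\tau_0>0$ with $2\bar d\tau_0\le1$, $4\bar d^{\,2}\tau_0^2\le\rho$ and $(1+8\bar d^{\,2})\tau_0\le1$. For $z=a+\mathrm i\tau$ with $a\in I$ and $0\le\tau\le\tau_0$,

$$|\mathrm{Re}\,F(z)-F(a)|\le\rho/2,\qquad|\mathrm{Im}\,F(z)|\le2\bar d\tau,\qquad\mathrm{Im}(z-F(z))\ge\tau-2\bar d^{\,2}\tau^2 .$$

Also $\sum_j|\pi_j(F(z))|\lesssim1$, since $\sum_j|e^{-\theta}\theta^j/j!|\le e^{2|\theta|}$ for complex $\theta$. With (A.1), we obtain

$$\sum_j|G_j(z)|\lesssim e^{N[-\tau+(1+8\bar d^2)\tau^2/2]}\,g(a)\,g(\mathrm{Re}\,F(z))\le e^{-N\tau/2}\,g(a)\,g(\mathrm{Re}\,F(z)).$$

By Cauchy's theorem, we may replace $I$ by the other three sides of the rectangle $I+\mathrm i[0,\tau_0]$. The top side contributes $O(e^{-N\tau_0/2})$. On each vertical side, one of $|a|$ and $|\mathrm{Re}\,F(z)|$ is at least $3\rho/2$, so that side contributes $O(e^{-N\rho^2/8})$. $\Box$

**Proof of Lemma 5:** We may assume that $\|g\|_{C^2}=1$ and that $E$ meets $Q$. Call the integral $X$. By Lemma 1, $I=\{a\in[-r,r]:W(a)>0\}$ is an interval that contains $r$.

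Write $\mathrm{TV}$ for the total variation of a function on $I$. Suppose that $\Phi$ is Lipschitz with $\Phi'\ge k$ and $\mathrm{TV}(\Phi')\lesssim k$. Integrating $(A/\Phi')\,d(e^{\mathrm i\Phi})$ by parts gives van der Corput's estimate

$$\Big|\int_IAe^{\mathrm i\Phi}\,da\Big|\lesssim\frac{\sup_I|A|+\mathrm{TV}(A)}k .\tag{A.2}$$

By Lemma 1(i), this applies to $\Phi=k_1a-k_2Y(a)$ whenever $Y$ is a finite boundary of $E$, or a convex combination of two finite boundaries.

*Step 1: the bound $k^{-2}$.* Two integrations by parts in $y$ give

$$\int_{L(a)}^{U(a)}g\,e^{-\mathrm ik_2y}\,dy=\frac{\mathrm i}{k_2}\Big[g\,e^{-\mathrm ik_2y}\Big]_{L(a)}^{U(a)}+O(k^{-2}),$$

where an infinite boundary contributes nothing. Multiply by $e^{\mathrm ik_1a}$, integrate over $I$, and apply (A.2) to each boundary term. This gives $|X|\lesssim k^{-2}$.

*Step 2: the area.* Let $w=W(3r/2)\in(0,\infty]$. By Lemma 1(ii), $E$ contains a half-line that starts in $Q$ and has slope in $[-\bar d,0]$. For $a\in[3r/2,2r]$, its height lies in $[-(1+3\bar d)r,r]$, at distance at least $r$ from the top and bottom of $\Omega$. The vertical section of $E$ at such an $a$ is an interval of length at least $w$ that contains this point. Hence

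$$m_E\ge\tfrac r2\min\{w,r\}.$$

If $w\ge r$, then $m_E\gtrsim1$ and all claims follow from Step 1. So assume $w<r$. Then $U$ and $L$ are finite, and $w\lesssim m_E$.

If the deductibles belong to a fixed finite set, then $W'$ is at least the minimum of finitely many positive continuous functions $\ell'_{cc'}-\ell'_{bc}$. Since $W(r)>0$, we get $w\gtrsim1$, and Step 1 again suffices.

*Step 3: the bound $m_E/k$.* For $s\in[0,1]$, put $Y_s=(1-s)L+sU$, $\Phi_s=k_1a-k_2Y_s$ and $A_s=W(a)\,g(a,Y_s(a))$. Then

$$X=\int_0^1\!\int_IA_s\,e^{\mathrm i\Phi_s}\,da\,ds .$$

On $I$, $W$ is monotone with values in $(0,w]$. So $\sup_I|A_s|+\mathrm{TV}(A_s)\lesssim w$, and (A.2) gives $|X|\lesssim w/k$.

*Step 4: three coverages.* Now $E$ is the middle cell, and $W$ is a constant plus $\ell_{23}-\ell_{12}$. By (1),

$$|W''|\le\ell_{23}''+\ell_{12}''\le\bar d\,[(\ell_{23}'-d_2)+(d_2-\ell_{12}')]=\bar d\,W' .$$

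Thus $\log W'$ is $\bar d$-Lipschitz. Since $\int_r^{3r/2}W'\le w$, it follows that $W'+|W''|\lesssim w$ on $I$. Hence $A_s$ and its first two derivatives are $O(w)$, while $\Phi_s''$ and $\Phi_s'''$ are $O(k)$ by (1).

At each end of $I$, either $W$ or $g$ vanishes. An integration by parts therefore has no boundary term:

$$\int_IA_se^{\mathrm i\Phi_s}=\mathrm i\int_I(A_s/\Phi_s')'\,e^{\mathrm i\Phi_s}.$$

The new amplitude and its derivative are $O(w/k)$. By (A.2), $|X|\lesssim w/k^2$. $\Box$

**Proof of Lemma 6:** We use Assouad's method (Tsybakov, 2009). As in Arias-Castro, Candès and Davenport (2013), adaptivity is handled by summing the divergences over all coordinates for each menu.

*Step 1: the densities.* Let $\nu=2\pi/r$, and consider the normalized Fejér kernel

$$V(s)=\frac1N\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)e^{\mathrm i\nu ls}=\Big(\frac{\sin(N\nu s/2)}{N\sin(\nu s/2)}\Big)^2 .$$

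It has period $r$, and its $N$ translates by multiples of $r/N$ sum to one. For $\gamma\in\{0,\dots,N-1\}^2$, let $x_\gamma=(a_\gamma,y_\gamma)=r\gamma/N$ and

$$P_\gamma(x)=V(a-a_\gamma)\,V(y-y_\gamma)\cos(2N\nu(a-y)).$$

Then $\sum_\gamma|P_\gamma|\le1$ and $P_\gamma(x_{\gamma'})=\mathbf 1\{\gamma=\gamma'\}$. Moreover,

$$P_\gamma(x)=\mathrm{Re}\sum_{|l_1|,|l_2|<N}c_l\,e^{-2\pi\mathrm i(l_1\gamma_1-l_2\gamma_2)/N}\,e^{\mathrm i\nu[(2N+l_1)a-(2N+l_2)y]},\tag{A.3}$$

where $0\le c_l\le N^{-2}$.

Let $\zeta(x)=\zeta_1(a)\zeta_1(y)$, where $\zeta_1$ is smooth, positive on $(-r,r)$, zero elsewhere, and satisfies $\sum_{l\in\mathbb Z}\zeta_1(s+lr)=1$. Then $\int\zeta P_\gamma$ equals the integral of $P_\gamma$ over a period square, which is zero.

For $\omega\in\{-1,1\}^{N^2}$, the trigonometric polynomial $P^\omega=\sum_\gamma\omega_\gamma P_\gamma$ is bounded by one and has degree less than $3N$ in each variable. By Bernstein's inequality, $\zeta P^\omega$ is an $N$-perturbation. So $f_\omega=f_0+\delta N^{-\beta}\zeta P^\omega\in\mathcal F$ for small $\delta$.

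*Step 2: separation.* Suppose that $\omega$ and $\omega'$ differ in $h$ places, and let $P=P^\omega-P^{\omega'}$. Each residue class modulo $N$ contains at most 36 frequencies of $P$. The discrete and continuous Parseval identities give

$$\frac{4h}{N^2}=\frac1{N^2}\sum_\gamma P(x_\gamma)^2\le\frac{36}{r^2}\int_{[-r/2,r/2]^2}P^2 .$$

Since $|P|\le2$ and $\zeta\gtrsim1$ on this square,

$$\|f_\omega-f_{\omega'}\|_1\gtrsim\delta N^{-\beta-2}h.\tag{A.4}$$

*Step 3: one observation.* Let $\mathrm{KL}_\gamma(\omega,M)$ be the Kullback–Leibler divergence, under menu $M$, between the laws of one observation at $\omega$ and at $\omega$ with its $\gamma$th sign reversed.

Take $M$ finite. Cells with $m_E=0$ contribute nothing and are omitted. Under every $f_\omega$, the outcome $(E,j)$ has probability $\gtrsim m_E\,\underline\theta^j/j!$. Bounding the divergence by the $\chi^2$ distance,

$$\sum_\gamma\mathrm{KL}_\gamma(\omega,M)\lesssim\delta^2N^{-2\beta}\sum_E\sum_j\frac{j!}{m_E\,\underline\theta^j}\sum_\gamma\Big(\int_E\zeta\pi_jP_\gamma\Big)^2 .$$

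Let $X_l$ be the integral in Lemma 5 with $g=\zeta\pi_j$, $k=\nu N$ and $(k_1,k_2)=\nu(2N+l_1,2N+l_2)$. Each residue class modulo $N$ contains at most four indices $l$. By (A.3) and the discrete Parseval identity,

$$\sum_\gamma\Big(\int_E\zeta\pi_jP_\gamma\Big)^2\le4N^2\sum_lc_l^2|X_l|^2\le16\max_l|X_l|^2 .$$

Now $\|\zeta\pi_j\|_{C^2}\lesssim(1+j)^2\bar\theta^j/j!$, and $\sum_j(1+j)^4(\bar\theta^2/\underline\theta)^j/j!$ is finite. Also $\sum_Em_E=|\Omega|$, and

$$\frac1{m_E}\min\Big\{\frac{m_E}N,\frac1{N^2}\Big\}^2\le\min\Big\{\frac{m_E}{N^2},\frac1{N^3}\Big\}.$$

Lemma 5 therefore gives

$$\sum_\gamma\mathrm{KL}_\gamma(\omega,M)\lesssim\delta^2N^{-2\beta}\Lambda,\tag{A.5}$$

where $\Lambda$ is $N^{-4}$, $CN^{-3}$ and $N^{-2}$ in situations (i), (ii) and (iii), respectively.

For an infinite menu in situation (iii), take finite submenus that converge to it in the Hausdorff metric. The chosen coverage converges for every type with a unique optimum, so the laws of one observation converge weakly. The divergence is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3). So (A.5) holds for this menu too.

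*Step 4: the sample.* In each situation, $n\Lambda\le N^{2\beta+2}$. By the chain rule, the divergence between the laws of the sample at $\omega$ and at its $\gamma$th neighbor is $\sum_{i\le n}\mathrm E_\omega\mathrm{KL}_\gamma(\omega,M_i)$, where $M_i$ is the $i$th menu. By (A.5), its average over $\gamma$ is $O(\delta^2)$ under any design. Fix $\delta$ so that this average is at most $1/2$.

By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is then at most $1/2$. So when $\omega$ is uniform, any estimator of $\omega$ gets at least $N^2/4$ signs wrong on average.

Given $\hat f$, let $f_{\hat\omega}$ be the member of the family nearest to it in $L^1$. Then $\|\hat f-f_\omega\|_1\ge\frac12\|f_{\hat\omega}-f_\omega\|_1$, and (A.4) gives $R_n\gtrsim N^{-\beta}$. $\Box$

**Proof of Lemma 7:** Fix points $z_i\in(0,1)^2$ such that evaluation at these points is a linear bijection on polynomials of degree at most $q=\lceil\beta\rceil-1$. Let $A$ be a large constant. Cover $\Omega$ by finitely many squares $x_0+(A/N)[0,1]^2\subset\Omega$, and assign each point of $\Omega$ to one square that contains it.

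Consider one such square. For each $i$, the square of side $1/N$ centered at $x_0+Az_i/N$ is covered, up to a null set, by $O(1)$ tiles. One of them, say $T_i$, has area $\gtrsim N^{-2}$.

After rescaling to the unit square, $T_i$ lies within $O(1/A)$ of $z_i$. The map that sends a polynomial to its averages over the $T_i$ is thus within $O(1/A)$ of evaluation at the $z_i$. For $A$ large enough, it has a uniformly bounded inverse. Let $\hat f$ be the polynomial whose integral over each $T_i$ equals the estimate $\hat p_i$ of the probability of $T_i$.

The Taylor polynomial of $f$ at $x_0$ is within $O(N^{-\beta})$ of $f$ on the square and on the $T_i$. Comparing $\hat f$ with this polynomial gives, on the square,

$$|\hat f-f|\lesssim N^{-\beta}+N^2\sum_i\Big|\hat p_i-\int_{T_i}f\Big| .$$

Take expectations and integrate over $\Omega$. $\Box$

## References

**Ambartsoumian, G.** and **M. J. Latifi Jebelli** (2019): "The V-line Transform with Some Generalizations and Cone Differentiation," *Inverse Problems*, 35, 034003.

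**Arias-Castro, E.**, **E. Candès** and **M. Davenport** (2013): "On the Fundamental Limits of Adaptive Sensing," *IEEE Transactions on Information Theory*, 59, 472–481.

**Aryal, G.**, **I. Perrigne** and **Q. Vuong** (2016): "Identification of Insurance Models with Multidimensional Screening," arXiv:1508.02919.

**Aryal, G.**, **I. Perrigne**, **Q. Vuong** and **H. Xu** (2024): "Econometrics of Insurance with Multidimensional Types," arXiv:2410.08416.

**Barseghyan, L.** and **F. Molinari** (2023): "Risk Preference Types, Limited Consideration, and Welfare," arXiv:2307.09411.

**Beran, R.** and **P. Hall** (1992): "Estimating Coefficient Distributions in Random Coefficient Regressions," *Annals of Statistics*, 20, 1970–1984.

**Cohen, A.** and **L. Einav** (2007): "Estimating Risk Preferences from Deductible Choice," *American Economic Review*, 97, 745–788.

**Dai, Y.**, **T. Lin** and **A. Slivkins** (2026): "The Power of Two Choices in Dynamic Pricing: As Good As Full Feedback, Instance-Wise," arXiv:2611.10345.

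**Dupuis, P.** and **R. Ellis** (1997): *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley.

**Gaillac, C.** and **E. Gautier** (2022): "Adaptive Estimation in the Linear Random Coefficients Model When Regressors Have Limited Variation," *Bernoulli*, 28, 504–524.

**Hengartner, N.** (1997): "Adaptive Demixing in Poisson Mixture Models," *Annals of Statistics*, 25, 917–928.

**Hohmann, D.** and **H. Holzmann** (2016): "Weighted Angle Radon Transform: Convergence Rates and Efficient Estimation," *Statistica Sinica*, 26, 157–175.

**Koch, H.**, **A. Rüland** and **M. Salo** (2021): "On Instability Mechanisms for Inverse Problems," *Ars Inveniendi Analytica*, Paper 7.

**Lee, S.** and **B. Salanié** (2018): "Identifying Effects of Multivalued Treatments," *Econometrica*, 86, 1939–1963.

**Quinto, E. T.** (1993): "Singularities of the X-ray Transform and Limited Data Tomography in $\mathbb R^2$ and $\mathbb R^3$," *SIAM Journal on Mathematical Analysis*, 24, 1215–1225.

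**Stein, E.** (1970): *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press.

**Timan, A.** (1963): *Theory of Approximation of Functions of a Real Variable*, Pergamon Press.

**Tsybakov, A.** (2009): *Introduction to Nonparametric Estimation*, Springer.
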